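# Confounder Selection When Graph Expansion Never Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative graph expansion selects confounders by adding covariates until the treatment and the outcome fall into different districts. If the past is unbounded, the expansion may run forever and separate the two only in the limit. We determine when the resulting infinite set of covariates controls for confounding. Suppose that the structural equations have a unique solution and that each bidirected edge carries at most a given number of bits, possibly infinite. We show that adjustment is guaranteed to be valid if and only if the treatment and the outcome lie in different districts, at least one of which has no room for an infinite binary tree. No stationarity, density or mixing assumption is needed. When both districts contain such a tree, the adjusted risk difference can be one and the causal effect zero, even though every back-door path is blocked. The proof rests on a zero–infinity law for conditional mutual information.

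**Keywords:** back-door criterion, district, infinite graph, unique solvability.

## 1. Introduction

To estimate the effect of a treatment $X$ on an outcome $Y$ from observational data, one usually adjusts for covariates $S$. We call $S$ *valid* if
$$X\perp\!\!\!\perp Y(x)\mid S\quad\text{for every }x,$$
where $Y(x)$ is the potential outcome.

Guo and Zhao (2023) proposed to find such a set by questioning an expert. Their procedure keeps a working graph that has only bidirected edges. To remove an edge, it asks for a *primary adjustment set*, which blocks the confounding arcs between the two endpoints. The new covariates may be confounded with the old ones, so the step is repeated. The procedure succeeds when the *district criterion* holds, meaning that no bidirected path joins $X$ to $Y$.

Termination follows from the assumption that the underlying graph is finite. Yet the procedure is designed to work without a list of variables, and every cause that the expert names may have causes of its own. This leads to the question of this paper: *if every confounding path is eventually blocked, but never all of them at once, does confounding vanish in the limit?*

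### 1.1. Overview of the criterion

Write $Y=Z_{-1}$ and $X=Z_0$, and consider the graph
$$Z_{i+1}\to Z_i,\qquad Z_i\leftrightarrow Z_{i+2}\quad(i\ge -1),\qquad Z_1\to Y. \tag{1}$$
After $Z_1,\dots,Z_n$ have been selected, the bidirected edges of the marginal graph form a single path from $X$ to $Y$. Its edge $Z_{n-1}\leftrightarrow Z_n$ has the primary adjustment set $\{Z_{n+1}\}$, and expanding this edge makes the path one step longer. The process never stops. In the limit there are two districts,
$$X\leftrightarrow Z_2\leftrightarrow Z_4\leftrightarrow\cdots\qquad\text{and}\qquad Y\leftrightarrow Z_1\leftrightarrow Z_3\leftrightarrow\cdots,$$
so $S=(Z_1,Z_2,\dots)$ meets the district criterion and blocks every back-door path.

Whether $S$ is valid turns out to depend on the size of the hidden causes. Assume that the structural equations have a unique solution. If the hidden common causes have a bounded number of levels, then $S$ is always valid. If their numbers of levels are allowed to tend to infinity, however slowly, then adjusting for $S$ can fail completely.

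Theorem 1 gives the exact criterion for every locally finite bidirected graph. Given the district criterion, failure is possible precisely when an infinite binary tree can be routed through each of the two districts. Like the expansion procedure, the criterion needs no knowledge of the directed edges.

The closest earlier work concerns time series. Thams et al. (2024) prove the global Markov property for finite sets of variables in stable vector autoregressions, and Hochsprung, Runge and Gerhardus (2024) extend it to a much wider class of difference equations. A Markov property for finite sets does not settle our question, since no finite adjustment set blocks the back-door paths in (1). Eichler (2012) conditions on infinite pasts under a measurable separability condition, which he derives from positive densities and an assumption of conditional mixing. Conditional mixing can fail in very simple models (Blackwell, 1957; Rebeschini and van Handel, 2015), and we do not assume it. Spirtes (1995) showed that d-separation can fail in uniquely solvable models with feedback. Our models are acyclic, and each hidden cause has finitely many children.

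### 1.2. Other contributions and organization

Two ingredients may be useful elsewhere. First, we prove that the dependence which two parts of a uniquely solvable model inherit from the infinite past is either zero or infinite (Theorem 2). Any finite bound on it therefore gives exact conditional independence. Second, we construct a uniquely solvable model in which two districts share a hidden random bit although they have no exogenous variable in common.

Section 2 introduces the model and Section 3 states the criterion. Sections 4 and 5 prove that it is sound and complete. Section 6 returns to example (1), and Section 7 discusses the scope of the result. A lemma on infinite graphs is proved in the Appendix.

## 2. Preliminaries of infinite causal models

### 2.1. Basic graphical concepts

Let $V=\{-1,0,1,2,\dots\}$ index the variables $Y=Z_{-1}$, $X=Z_0$ and $S=(Z_i)_{i\ge1}$. A larger index means an *earlier* variable. Let $\mathcal B$ be a bidirected graph on $V$ that is locally finite, so that every vertex has finitely many neighbours. It represents the limit of the working graphs.

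A *district* is a connected component of $\mathcal B$, and a *ray* is a one-way infinite path. A *clique* is any nonempty set of pairwise adjacent vertices, including a singleton. Cliques are finite, and each vertex lies in finitely many of them. A clique *crosses* $A\subseteq V$ if it meets both $A$ and $A^c=V\setminus A$.

We write $\partial A$ for the set of edges between $A$ and $A^c$, and $\mathcal A$ for the family of sets with $\partial A$ finite. This family is closed under complements and finite unions, and contains all finite sets and all districts. A set in $\mathcal A$ is crossed by finitely many cliques.

Each edge $e$ has a *capacity* $c(e)\in\{1,2,\dots,\infty\}$. For disjoint sets $A,B$, let $c(A,B)$ be the total capacity of the edges between them.

### 2.2. Causal models

As in Evans (2016), hidden causes may be shared by more than two variables. A *model* consists of independent exogenous variables $U_h$, one for each clique $h$, and equations
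$$Z_i=f_i\big(Z_{>i},(U_h)_{h\ni i}\big),\qquad i\in V. \tag{2}$$
All spaces are standard Borel and all functions are Borel. The potential outcome $Y(x)$ is obtained by substituting $x$ for $X$ in $f_{-1}$.

The recursion (2) has no first step, so it need not determine $Z$. We call the model *uniquely solvable* if (2) has exactly one solution for almost every value of $U$ (compare Bongers et al., 2021). The solution is then a measurable function of $U$, because a function with a Borel graph is Borel.

Every solution of the equations with $i\ge n$ extends in exactly one way to a solution of (2). Those equations therefore also have a unique solution, and
$$Z_{\ge n}\text{ is almost surely a function of }(U_h:\max h\ge n). \tag{3}$$

### 2.3. Information and the strength of hidden causes

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, all in bits. We use the chain rules, Pinsker's inequality, and the convergence $I(A_1,\dots,A_k;B\mid T)\uparrow I(A_1,A_2,\dots;B\mid T)$. These hold on standard Borel spaces (Gray, 2011).

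If $M$ is a function of $(A,T)$, then $I(A;B\mid T)=I(M;B\mid T)+I(A;B\mid T,M)$. By symmetry,
$$I(A;B\mid T,M)\le I(A;B\mid T)\quad\text{if $M$ is a function of $(A,T)$ or of $(B,T)$.} \tag{4}$$
This inequality is familiar from secret key agreement (Maurer, 1993; Ahlswede and Csiszár, 1993).

**Definition 1 (Strength).** The *strength* of $U_h$ is $s_h=I\big(U_h;Z\mid (U_g)_{g\not\subseteq h}\big)$. A model *respects* $c$ if $\sum_{h\supseteq e}s_h\le c(e)$ for every edge $e$.

An infinite capacity imposes no restriction. We always have $s_h\le H(U_h)$, so a binary cause has strength at most one. Continuous causes can also have finite strength. For example, suppose that a standard normal $U_e$ enters its two children additively with coefficient $\lambda$, and that each child has its own additive $N(0,\sigma^2)$ error. The chain rule gives $s_e\le\log_2(1+\lambda^2/\sigma^2)$.

## 3. Branching districts and infinite adjustment sets

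We index the infinite binary tree by the finite binary words $w$. Its root is the empty word $\varnothing$, and the children of $w$ are $w0$ and $w1$.

**Definition 2 (Branching district).** Replace each edge $e$ of a district by $c(e)$ parallel copies. The district is *branching* if this multigraph has distinct vertices $v_w$ and pairwise edge-disjoint paths $P_{wj}$ from $v_w$ to $v_{wj}$, for all words $w$ and $j\in\{0,1\}$, such that each vertex lies on finitely many of the paths.

In graph theory such a family is called an immersion of the binary tree. The last condition is automatic when the capacities are finite.

**Theorem 1 (District criterion for infinite adjustment sets).**

(a) *Suppose that $X$ and $Y$ lie in different districts, at least one of which is not branching. Then $S$ is valid in every uniquely solvable model that respects $c$.*

(b) *In every other case, there is a uniquely solvable model that respects $c$ in which $X$ is binary and, almost surely,*
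$$Y(0)=Y(1)=X,\qquad P(X=1\mid S)=\tfrac12 .$$
*Every variable in this model takes finitely many values and has finitely many parents.*

The next lemma identifies some districts that are branching and some that are not.

**Lemma 1.** *Let $D$ be a district.*

(i) *If $D$ contains a ray whose capacities tend to infinity, then $D$ is branching.*

(ii) *Suppose that, for some $K<\infty$, every finite subset of $D$ lies in a finite $F\subseteq D$ with $c(F,D\setminus F)\le K$. Then $D$ is not branching.*

*Proof.* (i) Place the $2^k$ vertices $v_w$ with $|w|=k$ on the ray, beyond those of level $k-1$ and beyond every edge of capacity less than $2^{k+2}$. Route all paths along the ray. An edge between the first vertices of levels $k$ and $k+1$ is used at most $2^k+2^{k+1}$ times.

(ii) In a branching district, the vertices of level $k$ start $2^k$ edge-disjoint walks that leave every finite set. This would force $2^k\le K$ for every $k$. ∎

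Every infinite district contains a ray, by König's lemma. This gives the following special case.

**Corollary 1.** *The set $S$ is valid in every uniquely solvable model, with no restriction on strengths, if and only if $X$ and $Y$ lie in different districts and one of these is finite.*

The condition in Lemma 1(ii) is not necessary. Attach a ray to each vertex of a ray and give every edge capacity one. This district has unbounded cuts, but it is not branching. The square lattice with unit capacities is branching, since a subdivided binary tree can be drawn in it.

Theorem 1 also describes the finite stages of the expansion. For binary $X$ and bounded $Y$, put
$$\theta_n(x)=E\{E(Y\mid X=x,Z_1,\dots,Z_n)\}.$$

**Corollary 2.** *In case (a), if $P(X=x\mid S)>0$ almost surely, then $\theta_n(x)\to E\,Y(x)$. In the model of case (b), $\theta_n(1)-\theta_n(0)=1$ for every $n$, although the causal effect is zero.*

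*Proof.* The inner expectation is the ratio of the conditional expectations of $Y1\{X=x\}$ and $1\{X=x\}$. Martingale and dominated convergence give $\theta_n(x)\to E\{E(Y\mid X=x,S)\}$, which equals $E\,Y(x)$ when $S$ is valid. In case (b), $Y=X$ and $X$ is independent of $S$. ∎

**Remark 1.** Unique solvability cannot be dropped from (a). In graph (1), put an independent fair bit $\xi_i$ on the edge $Z_{i-2}\leftrightarrow Z_i$. Working modulo two, let
$$Z_i=Z_{i+1}+\xi_i+\xi_{i+2}\quad(i\ge1),\qquad X=\xi_2,\qquad Y=\xi_1+Z_1 .$$
There are two solutions. One is $Z_i=\xi_i+\xi_{i+1}$, the process of Blackwell (1957). For this solution $X=Y$ is independent of $S$.

## 4. Properties of residual dependence

Throughout this section, the model is uniquely solvable and respects $c$. Let $U_A$ collect the $U_h$ with $h\subseteq A$, and let $U_{\partial A}$ collect those for which $h$ crosses $A$. Define
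$$L_n(A)=I(U_A;U_{A^c}\mid Z_{\ge n},U_{\partial A}),\qquad L(A)=\sup_n L_n(A).$$
We call $L(A)$ the *residual dependence* of $A$.

The variable $Z_n$ is a function of $Z_{>n}$, $U_{\partial A}$ and one of $U_A$, $U_{A^c}$. Hence $L_n(A)$ is nondecreasing in $n$, by (4). If $A$ is finite and $n>\max A$, then (3) shows that $U_A$ is independent of $(U_{A^c},U_{\partial A},Z_{\ge n})$. Thus
$$L(A)=0\quad\text{for every finite }A. \tag{5}$$

### 4.1. A zero–infinity law

**Theorem 2.** *For every $A\subseteq V$, either $L(A)=0$ or $L(A)=\infty$.*

The idea is to make the two sides conditionally independent at an early time and then run the equations forward. If $L(A)$ is finite, the resulting laws converge to another solution, which must be the original one. The use of a Pythagorean identity to obtain a Cauchy sequence follows Csiszár (1975).

*Proof.* Suppose that $L(A)<\infty$. Put $a=U_A$, $b=U_{A^c}$ and $T_n=(Z_{\ge n},U_{\partial A})$, and let $\mu$ be the law of $(U,Z)$.

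Define a law $\nu_n$ for $(U,Z)$ as follows. Draw $T_n$ as under $\mu$. Given $T_n$, draw $a$ and $b$ independently from their conditional laws under $\mu$. Then compute $Z_{n-1},\dots,Z_{-1}$ from (2). These laws have three properties.

1. *All equations (2) hold almost surely under $\nu_n$.* For $i<n$ this is true by construction. For $i\ge n$, equation $i$ involves only $(a,T_n)$ or only $(b,T_n)$, and each pair has the same law as under $\mu$.

2. *The variables $(U_h:\max h<n)$ have their original joint law under $\nu_n$.* Let $a'$ and $b'$ be those among them that belong to $a$ and $b$. The others belong to $T_n$. By (3), each of $a'$ and $b'$ is independent of $T_n$ under $\mu$. So under $\nu_n$ the variables $a'$, $b'$, $T_n$ are independent and have their original laws.

3. *If $m\ge n$, then $a\perp\!\!\!\perp b\mid T_n$ under $\nu_m$.* This holds given $T_m$ by construction, and (4) carries it from $m$ down to $n$.

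Fix $m\ge n$. Under each of $\mu$, $\nu_n$ and $\nu_m$, the pair $(U,Z)$ is the same injective function of $(a,b,T_n)$. We may therefore compute relative entropies in these coordinates. In particular $\mathrm{KL}(\mu\|\nu_n)=L_n(A)$, and likewise $\mathrm{KL}(\mu\|\nu_m)=L_m(A)$.

Let superscripts denote marginal and conditional laws. Property 3 and the chain rule give
$$\begin{aligned}
\mathrm{KL}(\mu\|\nu_m)=L_n(A)&+\mathrm{KL}(\mu^{T_n}\|\nu_m^{T_n})\\
&+E_\mu\mathrm{KL}(\mu^{a\mid T_n}\|\nu_m^{a\mid T_n})+E_\mu\mathrm{KL}(\mu^{b\mid T_n}\|\nu_m^{b\mid T_n}).
\end{aligned}$$
The last three terms sum to $\mathrm{KL}(\nu_n\|\nu_m)$. Consequently,
$$\mathrm{KL}(\nu_n\|\nu_m)=L_m(A)-L_n(A).$$
The sequence $L_n(A)$ converges, so by Pinsker's inequality $\nu_n$ converges in total variation to a law $\nu$. By properties 1 and 2, under $\nu$ the equations hold and $U$ has its original law. Unique solvability gives $\nu=\mu$.

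It remains to use the fact that limits in total variation preserve conditional independence (Lauritzen, 2024). Here is the short argument. Fix $n$ and a function $\varphi$ with $|\varphi|\le1$. By property 3, $E_{\nu_m}\{\varphi(a)\mid b,T_n\}=g_m(T_n)$ for some $g_m$ with $|g_m|\le1$. Therefore
$$\sup_{|\psi|\le1}\big|E_\mu[\{\varphi(a)-g_m(T_n)\}\,\psi(b,T_n)]\big|\le4\|\mu-\nu_m\|_{\mathrm{TV}}\longrightarrow0 .$$
So $E_\mu\{\varphi(a)\mid b,T_n\}$ is an $L^1$ limit of functions of $T_n$, and is itself a function of $T_n$. Hence $L_n(A)=0$ for every $n$. ∎

### 4.2. Closure properties

**Lemma 2.** *If $A_1,A_2\in\mathcal A$ are disjoint and $L(A_1)=L(A_2)=0$, then $L(A_1\cup A_2)=0$.*

*Proof.* Put $A=A_1\cup A_2$. Let $W$ collect the finitely many $U_h$ for which $h$ crosses $A_1$ or $A_2$. Write $W=(W',U_{\partial A})$, so that $U_A=(U_{A_1},U_{A_2},W')$.

By the hypothesis and weak union, given $(Z_{\ge n},W)$, each of $U_{A_1}$ and $U_{A_2}$ is independent of the other together with $U_{A^c}$. Thus $(U_{A_1},U_{A_2})\perp\!\!\!\perp U_{A^c}\mid Z_{\ge n},W$, and the chain rule gives
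$$L_n(A)=I(W';U_{A^c}\mid Z_{\ge n},U_{\partial A}).$$
By (3), this vanishes for all large $n$. ∎

**Lemma 3.** *Let $A\in\mathcal A$ and $K<\infty$. Suppose that every finite subset of $A$ lies in some $F\in\mathcal A$ with $F\subseteq A$, $L(F)=0$ and $c(F,A\setminus F)\le K$. Then $L(A)=0$.*

*Proof.* Fix $n$ and such a set $F$. Put $T=(Z_{\ge n},U_{\partial A})$ and $b=U_{A^c}$. List the cliques inside $A$ that cross $F$ as $h_1,\dots,h_k$, in order of nonincreasing size, and put $W=(U_{h_1},\dots,U_{h_k})$.

The pair $(W,U_{\partial A})$ contains $U_{\partial F}$. Its other coordinates, and those of $b$, belong to $U_{F^c}$. So $L(F)=0$ and weak union give $U_F\perp\!\!\!\perp b\mid T,W$. It follows that
$$I(U_F;b\mid T)\le I(W;b\mid T)\le I(W;Z,b,U_{\partial A})\le\sum_{j=1}^k I\big(U_{h_j};Z,(U_g)_{g\not\subseteq h_j}\big).$$
The last step uses the chain rule and the fact that $h_j$ contains neither a clique listed before it nor a clique that meets $A^c$.

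Because the exogenous variables are independent, the $j$th summand equals $s_{h_j}$. Each $h_j$ contains an edge between $F$ and $A\setminus F$, so the sum is at most $K$. Letting finite subsets increase to $A$, we obtain $L_n(A)\le K$. This holds for every $n$, so Theorem 2 gives $L(A)=0$. ∎

### 4.3. Proof of Theorem 1(a)

The following lemma is purely graphical. It shows that the two closure properties suffice to reach every district that is not branching. Its proof is in the Appendix.

**Lemma 4.** *Let $D$ be a district and $\mathcal A_D=\{A\in\mathcal A:A\subseteq D\}$. Suppose that $\mathcal I\subseteq\mathcal A_D$ has the following properties.*

(I1) *It contains the finite subsets of $D$, and it is closed under finite unions and under taking subsets that belong to $\mathcal A_D$.*

(I2) *It contains $A\in\mathcal A_D$ whenever, for some $K<\infty$, every finite subset of $A$ lies in some $F\in\mathcal I$ with $F\subseteq A$ and $c(F,A\setminus F)\le K$.*

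*If $D\notin\mathcal I$, then $D$ is branching.*

Let $D$ be a district that is not branching and contains exactly one of $X$ and $Y$. Put
$$\mathcal I=\{A\in\mathcal A_D: L(A')=0\text{ for all }A'\in\mathcal A_D\text{ with }A'\subseteq A\}.$$
Property (I1) follows from (5) and Lemma 2. For (I2), take $A'\subseteq A$ and apply Lemma 3 to $A'$ with the sets $F\cap A'$. These satisfy $c(F\cap A',A'\setminus F)\le c(F,A\setminus F)\le K$.

Lemma 4 now gives $L(D)=0$. No clique crosses a district, so $U_D\perp\!\!\!\perp U_{D^c}\mid S$. One of $X$ and $Y(x)$ is a function of $(S,U_D)$, and the other is a function of $(S,U_{D^c})$. Hence $S$ is valid. ∎

## 5. Confounding at infinity

This section proves Theorem 1(b). All sums of bits are taken modulo two, and variables that are not mentioned are constant.

If $X$ and $Y$ lie in the same district, put independent fair bits on the edges of a bidirected path between them. Let each interior vertex record the sum of its two bits. Let $X$ be the first bit, and let $Y$ be the last bit plus all the records. This model has the required properties.

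From now on, the two districts are distinct and both are branching. The difficulty is to keep the shared bit of Remark 1 while ruling out the second solution. At each fork of the tree, one branch will either supply the bit or be exposed as a test. The device of keeping two bits when they differ and discarding them when they agree recalls the key exchange of Alpern and Schneider (1983).

### 5.1. Arranging the trees in time

**Lemma 5.** *There are families $(v_w,P_w)$ and $(v'_w,P'_w)$ as in Definition 2, in the districts of $X$ and $Y$ respectively, together with paths $P_\varnothing$ from $X$ to $v_\varnothing$ and $P'_\varnothing$ from $Y$ to $v'_\varnothing$. All these paths are edge-disjoint, and for every $w$:*

(O) *Every vertex of $P_{w0},P_{w1},P'_{w0},P'_{w1}$ is earlier than the first vertices of both $P_w$ and $P'_w$.*

*Proof.* Start with any family in the district of $X$. Follow a shortest path from $X$ to the union of its paths, and continue along the path $P_w$ that is reached until $v_w$. This walk shares no edge with the subtree below $w$. Keep that subtree and relabel it with root $\varnothing$. Do the same for $Y$.

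Only finitely many of the paths meet any given initial segment of $V$. We can therefore define words $\phi(w)$ recursively as follows. Let $\phi(\varnothing)$ be a string of zeros so long that, in both trees, all paths below it avoid $X$ and $Y$. Let $\phi(wj)$ be $\phi(w)j$ followed by so many zeros that, in both trees, all paths below it consist of vertices earlier than $v_{\phi(w)}$ and $v'_{\phi(w)}$.

Keep the nodes $\phi(w)$. Concatenate the paths between consecutive kept nodes, and shorten each resulting walk to a path. Treat the walks from $X$ and $Y$ to the new roots in the same way. ∎

By (O), every path has at least one edge. Moreover, $X$ and $Y$ occur only as the first vertices of $P_\varnothing$ and $P'_\varnothing$.

### 5.2. The structural equations

Put an independent fair bit on every edge copy used by a path, and let $U_e$ collect the bits on the copies of $e$. There are finitely many of these, and at most $c(e)$. Thus $H(U_e)\le c(e)$, and the model will respect $c$.

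Let $\bar a_w$ and $a_w$ be the bits on the first and last edges of $P_w$. Define $\bar b_w$ and $b_w$ in the same way on $P'_w$, and put
$$d_w=a_w+b_w .$$
The $d_w$ are independent fair bits. The vertex $v_w$ has access to $a_w$, $\bar a_{w0}$ and $\bar a_{w1}$.

Each covariate is the finite list of the *records* assigned to it below. An interior vertex of a path records the sum of its two bits on that path. The sum $\delta_w$ of the interior records of $P_w$ and $P'_w$ therefore satisfies
$$\delta_w=d_w+\bar a_w+\bar b_w .$$

Each node $w$ has a *report* $r_w\in\{0,1,\star\}$. It is meant to equal $d_w$, and $\star$ signals a failed test. The vertex $v_w$ records the pair $(r_{w0},r_{w1})$ and two bits $(m_w,t_w)$, given by the table. The vertex $v'_w$ records $(m'_w,t'_w)$, defined in the same way with $b$ in place of $a$. In each case the first row that applies is used.

| Condition | $(m_w,t_w)$ | Report $r_w$ |
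|---|---|---|
| $\star\in\{r_{w0},r_{w1}\}$ | $(a_w,\ 0)$ | $m_w+m'_w$ |
| $r_{w1}=1$ | $(a_w+\bar a_{w1},\ 0)$ | $m_w+m'_w+\delta_{w1}+1$ |
| $r_{w1}=0$ | $(a_w+\bar a_{w0},\ \bar a_{w1})$ | $m_w+m'_w+\delta_{w0}+r_{w0}$ if $t_w+t'_w+\delta_{w1}=0$, and $\star$ otherwise |

When $r_w$ is computed, the pair $(r_{w0},r_{w1})$ is read from the record at $v_w$. So $r_w$ is a function of the finitely many covariates on $P_{w0},P_{w1},P'_{w0},P'_{w1}$. By (O), these are earlier than the vertices that use $r_w$. Finally, set
$$X=\bar a_\varnothing,\qquad Y=\bar b_\varnothing+\delta_\varnothing+r_\varnothing . \tag{6}$$
These equations have the form (2). Every variable takes finitely many values and has finitely many parents, and $X$ is not a parent of $Y$.

### 5.3. Proof of Theorem 1(b)

*The solution is unique.* Fix the exogenous bits. Substituting the records into the last column of the table shows that solutions correspond one to one to families $(r_w)$ satisfying
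$$r_w=\begin{cases}
d_w&\text{if }\star\in\{r_{w0},r_{w1}\},\\
d_w+d_{w1}+1&\text{else if }r_{w1}=1,\\
d_w+d_{w0}+r_{w0}&\text{else if }d_{w1}=0,\\
\star&\text{otherwise.}
\end{cases} \tag{7}$$
The family $r_w=d_w$ always satisfies (7).

In an arbitrary solution, call $w$ *false* if $r_w=d_w+1$. A false node falls under the second or third line of (7). Under the second, $d_{w1}=0$ and $w1$ is false. Under the third, $d_{w1}=0$ and $w0$ is false.

Call $w$ *open* if $d_{w1}=0$. We have shown that a false node starts an infinite descending path of open nodes. Nodes are open independently with probability $1/2$. The probability $p_k$ that a given node starts a descending path of $k$ open nodes therefore satisfies $p_0=1$ and
$$p_{k+1}=\tfrac12\{1-(1-p_k)^2\}=p_k-p_k^2/2 .$$
Hence $p_k\to0$, and almost surely there is no infinite open path.

On this event, no solution has a false node. The last line of (7) requires $w1$ to be false, so $\star$ does not occur either. Thus $r=d$ is the only solution. Equation (6) now gives $Y(0)=Y(1)=\bar a_\varnothing=X$.

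*The covariates say nothing about $X$.* Define a descending path of nodes by $w_0=\varnothing$ and
$$w_{k+1}=w_k1\ \text{ if }d_{w_k1}=1,\qquad w_{k+1}=w_k0\ \text{ otherwise.}$$
Let $\tau$ flip every bit on $P_{w_k}$ and $P'_{w_k}$, for all $k\ge0$.

Flipping all bits on $P_w$ and $P'_w$ preserves $d_w$, and it preserves the uniform conditional law of these bits given $d_w$. These blocks of bits are independent, and the choice of blocks to flip depends only on $d$. Hence $\tau$ preserves the law of $U$.

The map $\tau$ also preserves every record. This is clear for the interior records and for the reports $r=d$. At a node $w_k$, both terms of each of $m_{w_k}$ and $m'_{w_k}$ are flipped, while $t_{w_k}$ and $t'_{w_k}$ are unchanged. At any other node, none of the bits in the table is flipped.

Thus $\tau$ fixes $S$ and flips $X$, which gives $P(X=1\mid S)=1/2$. ∎

**Remark 2.** The failure persists when all conditional probabilities are positive. Let each equation independently return a uniform value with probability $\epsilon2^{-i-2}$. Almost surely only finitely many equations are affected, so the model remains uniquely solvable. The law of $(X,Y(x),S)$ moves by at most $\epsilon$ in total variation. Since such limits preserve conditional independence, $S$ is invalid for all sufficiently small $\epsilon$.

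## 6. Example

We return to graph (1) and write $c_i$ for the capacity of $Z_i\leftrightarrow Z_{i+2}$. By Lemma 1, each district is branching exactly when its capacities tend to infinity.

The model of Section 5 can be arranged to use only the directed edges in (1). To do so, append to each covariate $Z_i$ a copy of the finitely many earlier covariates that are parents of variables later than $Z_i$. This changes neither unique solvability nor the information in $S$. We conclude that
$$S\text{ is valid in all uniquely solvable models on (1) that respect }c\iff\liminf_{i\to\infty}c_i<\infty .$$

With unrestricted hidden causes, the covariates in the counterexample can also be made stationary. Use nodes $(n,k)$ for $n\ge1$ and $k\ge0$, with children $(n+1,2k)$ and $(n+1,2k+1)$. Place all nodes of level $n$ at $Z_{2n}$ in one district and at $Z_{2n-1}$ in the other, so that each path is a single edge copy. This gives countably many independent copies of the construction, and $X$ and $Y$ read the copy rooted at $(1,0)$. Condition (O) holds, so Section 5.3 applies to each copy. The covariates now take values in a sequence space, and their equations are invariant under the shift $i\mapsto i+2$.

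## 7. Discussion

An endless run of graph expansion does not justify itself. By Corollary 1, the bidirected graph alone certifies the limit only when one of the two districts is finite. Adding bounds on the strength of the hidden causes changes this. Their numerical size often does not matter: if the capacities and the time spans $|i-j|$ of the bidirected edges are bounded, then Lemma 1(ii) applies and the ordinary district criterion is enough.

The result has three limitations. First, we assume that the variables can be listed backward in time and that the limiting bidirected graph is locally finite. This excludes a hidden cause with infinitely many children, which property 2 in the proof of Theorem 2 would never cover. Second, the criterion is complete when the directed edges are unknown, as they are in graph expansion. A particular directed graph may rule out the counterexample, and we have not characterized those that do. Third, Corollary 2 gives no rate of convergence, so it does not say when to stop.

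## Appendix. Proof of Lemma 4

The lemma is an edge version of classical results on rays and binary trees in infinite graphs (Halin, 1965; Seymour and Thomas, 1993). The technique of moving between neighbouring rays is also used by Bowler et al. (2022). We give a direct proof.

Call $C\in\mathcal A_D$ *large* if $C\notin\mathcal I$. By (I1), removing a finite set from a large set leaves it large. Since $D$ is connected, every $C\in\mathcal A_D$ has finitely many components, and each belongs to $\mathcal A_D$. So every large set has a large component.

### A.1. Every large set splits into two disjoint large sets

In this case we construct large connected sets $C_w$ with marked vertices $x_w$, starting from $C_\varnothing=D$.

Split $C_w$ into large sets $C'$ and $C''$. Choose a finite connected $F_w\subseteq C_w$ that contains $x_w$ and the endpoints of all edges between $C'$ and $C''$. Let $C_{w0}$ and $C_{w1}$ be large components of $C'\setminus F_w$ and $C''\setminus F_w$. They are components of $C_w\setminus F_w$, so each $C_{wj}$ has a vertex $x_{wj}$ adjacent to $F_w$.

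The sets $F_w$ are disjoint and connected. Fix an edge from each $F_w$ to each of $F_{w0}$ and $F_{w1}$. Within a spanning tree of $F_w$, the endpoints of its at most three connecting edges can be joined to a common vertex $v_w$ by edge-disjoint, possibly trivial, paths. Together with the connecting edges, these give the family required by Definition 2.

### A.2. Some large set does not split

Let $A$ be such a set. For every large $C\subseteq A$ we have $A\setminus C\in\mathcal I$. Since $A\notin\mathcal I$, property (I2) implies the following:

> For each $K$ there is a finite set $F$ such that every large $C\subseteq A\setminus F$ has $c(C,D\setminus C)>K$.

Enumerate the edges as $e_1,e_2,\dots$ and replace $c(e_j)$ by $\min\{c(e_j),j\}$. The displayed statement remains true, because we can add the endpoints of $e_1,\dots,e_K$ to $F$. It suffices to find the tree with these smaller capacities. We now work in the corresponding locally finite multigraph.

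*Step 1: infinitely many edge-disjoint rays.* Put $C_0=A$. Given $C_m$, delete from it the endpoints of $\partial C_m$ and the first $m+1$ vertices of $D$. Among the large subsets of what remains, choose $C_{m+1}$ with $|\partial C_{m+1}|$ as small as possible. Passing to a large component, we may take it to be connected. The sets $C_m$ eventually avoid each finite set, so $|\partial C_m|\to\infty$.

For $m\ge1$, minimality gives $|\partial C|\ge|\partial C_m|$ whenever $C_{m+1}\subseteq C\subseteq C_m$. We use Menger's theorem in a form that also holds in infinite graphs: for finite $k$, two vertex sets that cannot be separated by fewer than $k$ edges are joined by $k$ edge-disjoint paths. It provides $|\partial C_m|$ edge-disjoint paths from $D\setminus C_m$ to $C_{m+1}$, with interiors in $C_m\setminus C_{m+1}$.

Each edge of $\partial C_m$ starts exactly one of these paths, and they end in distinct edges of $\partial C_{m+1}$. Joining them over all $m$ gives infinitely many edge-disjoint rays. Each ray has a tail in every $C_m$, so any two of them are connected outside any finite set.

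*Step 2: neighbouring rays.* Let $\mathcal R$ be a finite family of these rays. Call two members *neighbours* if, outside every finite set, they are joined by a possibly trivial path that uses no edge of any ray in $\mathcal R$.

The neighbour relation makes $\mathcal R$ a connected graph. Otherwise, split $\mathcal R$ into two groups with no neighbours between them, and take a finite set $F$ that witnesses this for all such pairs. A shortest path between the two groups outside $F$ uses no edge of a ray in $\mathcal R$, which is a contradiction.

*Step 3: growing the tree.* We place the vertices $v_w$ in order of increasing $|w|$. Call a node *pending* if its parent has been placed but it has not. We maintain the following conditions.

- Each pending node has a finite walk from its parent's vertex to a position on one of the rays.
- Different pending nodes occupy different rays.
- No edge has been used twice, and each occupied ray is unused beyond the position of its node.

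Initially the root is pending at the start of one ray, with a trivial walk.

To place a pending node $w$, let $\mathcal R$ consist of the occupied rays and one unoccupied ray. A node can be moved from its ray to an unoccupied neighbour. To do so, take a connecting path as in Step 2 that avoids all vertices used so far, as well as the initial segments of the rays in $\mathcal R$ up to their last used vertices. Extend the node's walk along its ray and then along this path. The three conditions are preserved.

Take a path $R_0,R_1,\dots,R_l$ of neighbouring rays from the ray of $w$ to the unoccupied ray. Move the nodes on $R_{l-1},\dots,R_1$, in that order, one step toward $R_l$. Now $R_1$ is unoccupied.

Choose a connecting path from $R_0$ to $R_1$ in the same manner, and extend the walk of $w$ along $R_0$ to its first vertex. Call this vertex $v_w$. Let $w0$ be pending at $v_w$ on $R_0$, and let $w1$ follow the connecting path to $R_1$. The three conditions hold again.

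Every node is placed after finitely many steps, at a vertex different from those placed before. Shortening the walks gives pairwise edge-disjoint paths. By local finiteness, each vertex lies on finitely many of them. Hence $D$ is branching. ∎
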